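# OPTIMAL EXPLICIT PROJECTION SCHEMES FOR GENERAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Projection methods for $g$-monotone general variational inequalities usually invert $g$ at every step. We determine when this can be avoided, and at what cost. Let $T$ be Lipschitz and $g$-monotone. Let the increments of $g$ obey any list of $m$ quadratic inequalities which make $g$ Lipschitz and nonsingular. A method that uses only projections and values of $T$ and $g$ can have dimension-free complexity if and only if the real numbers $\lambda$ for which $\lambda I$ obeys the list do not occur with both signs. In that case an explicit integral attaches a number $\Phi$ to the list. We give a scheme that reaches accuracy $\varepsilon$ with $C^m\Phi/\varepsilon$ evaluations, or with $C^m\kappa\Phi\log(1/\varepsilon)$ evaluations if $T$ is strongly $g$-monotone with condition number $\kappa$. Here $C$ is an absolute constant. When $\Phi\ge C^m$ and the dimension is large, both bounds are optimal up to the factor $C^{2m}$, even among randomized methods.

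Key words and phrases: General variational inequalities, Explicit projection method, Nonmonotone operators, Oracle complexity, Hyperbolic metric.

2020 *Mathematics Subject Classification.* 90C33, 65K15, 47J25, 30F45.

## 1. INTRODUCTION

Fix a nonempty closed convex set $K\subset\mathbb R^n$ and mappings $T,g:\mathbb R^n\to\mathbb R^n$. The general variational inequality (GVI) of Noor [13] asks for a point $u^*$ with

$$g(u^*)\in K,\qquad \langle T(u^*),w-g(u^*)\rangle\ge0\quad\forall\,w\in K.\tag{1.1}$$

For $g=I$ this is the classical variational inequality. For a cone $K$ it is the general complementarity problem. For $K=\mathbb R^n$ and $T=g$ it is the equation $g(u)=0$.

Noor, Wang and Xiu [15] gave a projection method which converges when $T$ is $g$-monotone and $g$ is nonsingular. As they note in [15, Remark 3.2], every iteration has to solve several equations $g(u)=y$. The method of He [8] is implicit as well. The familiar explicit iterations require $g$ to be strongly monotone and restrict the constants, see [14]. Which hypotheses on $g$ allow the implicit steps to be removed, and what is then the cost of solving (1.1)?

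For two points $u,v$, write $\Delta u=u-v$, $\Delta g=g(u)-g(v)$, and so on. Lipschitz continuity, nonsingularity, strong monotonicity, hypomonotonicity, cocoercivity, relaxed cocoercivity and cohypomonotonicity all have the form

$$a_l\|\Delta g\|^2+2b_l\langle\Delta g,\Delta u\rangle+c_l\|\Delta u\|^2\ge0\quad\forall\,u,v,\qquad l=1,\dots,m.\tag{1.2}$$

We consider every finite list (1.2) that makes $g$ Lipschitz and nonsingular. Put

$$q_l(\zeta)=a_l|\zeta|^2+2b_l\operatorname{Re}\zeta+c_l,\qquad \Sigma=\{\zeta\in\mathbb C\mid q_l(\zeta)\ge0,\ l=1,\dots,m\}.$$

Call a half-axis $X=[-\infty,0]$ or $X=[0,\infty]$ *free* if it does not meet $\Sigma$. Define

$$\omega(x)=\max_{\zeta\in\Sigma}\frac{2\operatorname{Im}\zeta}{|\zeta-x|^2},\qquad \Phi=\min_{X\text{ free}}\ \exp\int_X\omega(x)\,dx,\tag{1.3}$$

with $\Phi=\infty$ if neither half-axis is free. For Lipschitz, $g$-monotone $T$ we prove the following in Theorems 3.3 and 4.3.

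(i) If $\Phi=\infty$, no method based on projections and values of $T$ and $g$ has a complexity bound independent of $n$. This is the case when $g$ is only known to be Lipschitz and nonsingular.

(ii) If $\Phi<\infty$, an explicit scheme reaches accuracy $\varepsilon$ with $C^m\Phi/\varepsilon$ evaluations. For strongly $g$-monotone $T$ with condition number $\kappa$, it needs $C^m\kappa\Phi\log(1/\varepsilon)$ evaluations.

(iii) If $C^m\le\Phi<\infty$, no deterministic or randomized method improves these bounds, in all dimensions, by more than the factor $C^{2m}$.

The lower bounds are attained by affine problems with normal matrices. So in case (iii) nonlinearity costs at most a factor depending on the number of hypotheses, whatever their coefficients are.

For linear equations it is classical that the best rate is governed by the Green function of the complement of the spectrum [12]. Azizian et al. [3] used this for bilinear games and for local convergence. Global bounds for nonlinear problems have been obtained one class at a time, for instance for monotone [19, 21], cohypomonotone [1, 10] and semimonotone [7] operators. We know of no earlier result that gives the optimal order for all lists (1.2), even for equations. One special case is that of $L$-Lipschitz, $\gamma$-cohypomonotone equations. The best bound known to us for the whole range $\gamma L<1$ is that of [1], which also covers inclusions. It contains the factor $(1-\gamma L)^{-2}$ and logarithms. Corollary 5.2 shows that for equations the correct factor is $(1-\gamma L)^{-1}$, without logarithms.

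The description of operator classes by planar sets is the scaled relative graph of Ryu, Hannah and Yin [17]. Its connection with hyperbolic convexity appears in [16], and homotopy arguments for such graphs appear in [4]. The density $\omega$ is the Kulkarni–Pinkall metric [9] of the complement of $\Sigma$, restricted to the real axis.

Our results have three limitations. Unlike [15], we assume Lipschitz continuity and known constants. The lower bounds need a dimension that grows polynomially with the number of evaluations. Finally, the constant $C$ is very large, so the results concern orders of complexity rather than practical performance.

## 2. PRELIMINARIES

The projection $P_K$ onto $K$ satisfies $\langle\Delta P_K,\Delta u-\Delta P_K\rangle\ge0$, see [20]. Multiplying $T$ by a positive number does not change (1.1). We therefore absorb the usual step size into $T$ and work with the residue

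$$R(u)=g(u)-P_K(g(u)-T(u)).$$

By [13], the solutions of (1.1) are exactly the zeros of $R$. An *evaluation* means computing $g(u)$, $T(u)$ and $R(u)$ at one point $u$.

**Lemma 2.1.** [8]. *With $S=g+T$, we have $\langle\Delta R,\Delta S\rangle\ge\|\Delta R\|^2+\langle\Delta T,\Delta g\rangle$.*

*Proof.* At the points $g(u)-T(u)$ and $g(v)-T(v)$, the projection inequality reads $\langle\Delta g-\Delta R,\Delta R-\Delta T\rangle\ge0$. Expand the product. □

**Assumptions.**

(i) Problem (1.1) has a solution.

(ii) $\langle\Delta T,\Delta g\rangle\ge0$ and $\|\Delta T\|\le\|\Delta g\|$ for all $u,v$.

(iii) The mapping $g$ satisfies (1.2), where $\Sigma$ is nonempty and bounded and $0\notin\Sigma$.

We call $T$ *strongly $g$-monotone with condition number* $\kappa\ge1$ if, in addition to (ii),

$$\langle\Delta T,\Delta g\rangle\ge\kappa^{-1}\|\Delta g\|^2\quad\forall\,u,v.\tag{2.1}$$

For $u\ne v$, choose $\zeta\in\mathbb C$ with $|\zeta|=\|\Delta g\|/\|\Delta u\|$ and $\operatorname{Re}\zeta=\langle\Delta g,\Delta u\rangle/\|\Delta u\|^2$. Then $\zeta\in\Sigma$, and for all real $\alpha,\beta,\alpha',\beta'$,

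$$\langle\alpha\Delta g+\beta\Delta u,\ \alpha'\Delta g+\beta'\Delta u\rangle=\operatorname{Re}\big[(\alpha\zeta+\beta)\overline{(\alpha'\zeta+\beta')}\big]\,\|\Delta u\|^2.\tag{2.2}$$

In particular, (iii) makes $g$ Lipschitz and nonsingular. Hence every Lipschitz, $g$-monotone $T$ satisfies (ii) after scaling.

The set $\Sigma$ is compact and symmetric about the real axis. Each $q_l$ is an affine function of the pair $(\operatorname{Re}\zeta,|\zeta|^2)$. This pair moves along a straight line when $\zeta$ moves along a vertical line or along a circle centered on the real axis. This gives the *arc property*: with any two of its points in the closed upper half-plane, $\Sigma$ contains the arc of this kind that joins them in that half-plane. In particular, with two real points $\lambda<\lambda'$ it contains the circle with diameter $[\lambda,\lambda']$.

We identify $-\infty$ with $\infty$. Real Möbius maps $M(\zeta)=(\alpha\zeta+\beta)/(\alpha'\zeta+\beta')$ preserve these arcs, up to complex conjugation. They also satisfy

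$$\frac{|\operatorname{Im}M(\zeta)|}{|M(\zeta)-M(x)|^2}\,|M'(x)|=\frac{|\operatorname{Im}\zeta|}{|\zeta-x|^2}\qquad(x\text{ real}).$$

So the measure $\omega(x)\,dx$ may be computed in any coordinate $s=M(x)$, with $\Sigma$ replaced by $M(\Sigma)$. Call $M$ *admissible* if $M(\Sigma)\subset\{\operatorname{Re}w\le0\}\cup\{\infty\}$.

**Lemma 2.2.** *Let $\Sigma$ be as in (iii) and contain more than one point. Let $X$ be a free half-axis.*

(a) *For every $x\in X$ there is an admissible $M$ with $M(x)=1$ and $\pm i\in M(\Sigma)$.*

(b) *$X$ can be cut into at most $4m+1$ closed intervals $Y$, each of which is short or flat. Here* short *means $\int_Y\omega\le2\pi$.* Flat *means that for some admissible $M$,*

$$M(Y)=[s_0,s_1]\subset(0,\infty),\qquad \pm i[s_0,s_1]\subset M(\Sigma),\qquad\int_Y\omega=\log(s_1/s_0).$$

*Proof.* (a) By the arc property, $\Sigma$ has nonreal points. Send $x$ to $\infty$ by $\zeta\mapsto1/(x-\zeta)$, or by the identity if $x=\infty$. The image of $\Sigma$ is compact. After an increasing real affine map, one of its highest points is $i$. We call this the normalized picture.

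Let $w$ be a point of the image with $\operatorname{Im}w\ge0$. Along the arc from $i$ to $w$, the squared height is

$$1+t(|w|^2-1)-t^2(\operatorname{Re}w)^2,\qquad0\le t\le1.$$

This cannot exceed $1$, so $|w|\le1$. Thus the image lies in the closed unit disc. Composing with $w\mapsto(w-1)/(w+1)$ proves (a).

It also follows that the highest point is unique. Let $\zeta(x)\in\Sigma$ be its preimage. It is the unique maximizer of $(1+x^2)\operatorname{Im}\zeta/|\zeta-x|^2$ on $\Sigma$, so it depends continuously on $x\in X$.

(b) If $b_l^2\le a_lc_l$, then $q_l$ does not change sign. Since $\Sigma$ has nonreal points, $q_l\ge0$ everywhere, and we discard this inequality. Each remaining $q_l$ factors as $-\operatorname{Re}[(\alpha\zeta+\beta)\overline{(\alpha'\zeta+\beta')}]$ with $\alpha\beta'\ne\alpha'\beta$. The corresponding Möbius map $M_l$ is admissible and takes the circle or line $\Gamma_l=\{q_l=0\}$ to the imaginary axis. Put

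$$Y_l=\{x\in X\mid s=M_l(x)\in(0,\infty),\ is\in M_l(\Sigma)\}.$$

By the arc property, $\{s>0\mid is\in M_l(\Sigma)\}$ is an interval. So $Y_l$ is an intersection of two arcs of $\mathbb R\cup\{\infty\}$ and has at most two components. It is closed, because a limit value $s=0$ or $s=\infty$ would give a point of $\Sigma\cap X$.

For $s>0$, the maximum of $2|\operatorname{Im}w|/|w-s|^2$ over $\operatorname{Re}w\le0$ equals $1/s$ and is attained at $w=\pm is$. Hence $\omega\,dx=ds/s$ on $Y_l$, and every closed subinterval of $Y_l$ is flat. Cut $X$ at the endpoints of the components of the sets $Y_l$. There are at most $4m$ such points.

Let $x\in X$ lie in no $Y_l$. We claim that $\zeta(x)$ lies on two distinct curves $\Gamma_l$. It lies on at least one, since it is a boundary point of $\Sigma$. If it lies on only one curve $\Gamma$, then $\Sigma$ contains a neighborhood of $\zeta(x)$ in $\Gamma$. In the normalized picture $\Gamma$ must then have a horizontal tangent at $i$, so it is the unit circle. The points just above $i$ violate some inequality $q_l\ge0$ with $\Gamma_l=\Gamma$, so $\{q_l<0\}$ corresponds to the exterior of that circle. Therefore $M_l$ differs from the map in (a) by a real automorphism of the right half-plane, that is, by $w\mapsto sw$ or $w\mapsto s/w$ with $s>0$. This gives $x\in Y_l$, a contradiction.

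Thus, in the interior of a piece that is not contained in any $Y_l$, the continuous function $\zeta(x)$ takes finitely many values and is constant. Such a piece is short, because $\int_{\mathbb R}2\operatorname{Im}\zeta\,|\zeta-x|^{-2}dx=2\pi$. □

**Lemma 2.3.** *Let $\Sigma$ be as in Lemma 2.2 and let $\Phi<\infty$. There are points $x_0=\infty,x_1,\dots,x_p=0$, with $p\le65m$, and admissible maps $M^{(1)},\dots,M^{(p)}$ such that*

$$M^{(k)}(x_{k-1})=1,\qquad M^{(k)}(x_k)=\chi_k\in[1,\infty),\qquad\chi_1\cdots\chi_p\le2^p\Phi.$$

*Proof.* Traverse the minimizing half-axis in (1.3) from $\infty$ to $0$. If $M$ is admissible, so are $sM$ and $s/M$ for $s>0$. Hence a flat piece $Y$ can be crossed in one move with $\chi=\exp\int_Y\omega$.

In a short piece, take the map $M$ of Lemma 2.2(a) at the current point. Advance until $M$ equals $\sqrt3$ or $1/\sqrt3$, or until the piece ends. Such a move has $\chi\le2$. Since $\pm i\in M(\Sigma)$, we have $\omega\,dx\ge2\,ds/(1+s^2)$ in the coordinate $s=M(x)$. So every move but the last uses at least $\pi/6$ of the integral of $\omega$, and $13$ moves suffice. Finally, $13(4m+1)\le65m$. □

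## 3. ALGORITHMS AND CONVERGENCE

The scheme passes from the identity, which is trivial to invert, through the mappings $g-x_kI$ to $g$, then to $g+T$, and finally to $R$. Up to scaling, each mapping in this chain is firmly nonexpansive relative to the preceding one. A solver for one mapping can therefore serve as the implicit step of a solver for the next. The implicit steps are only ever solved to a fixed relative accuracy, and this is what makes the total cost optimal.

We consider mappings $S$ whose value at $u$ is known once $u$ has been evaluated. A *halving procedure of cost $N$* for $S$ receives an evaluated point $u$ and a vector $y$. Using at most $N$ evaluations, it returns an evaluated point $u'$ with

$$\|S(u')-y\|\le\tfrac12\|S(u)-y\|.$$

Nonzero multiples of $S$ then have procedures of the same cost. The identity has one of cost $1$, namely $u'=y$. We write $H(u,y)$ for the result of five successive halvings, which reduce the error by the factor $32$.

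Let $S$ be a bijection with a halving procedure of cost $N$, and let $F$ be another mapping of this kind, not necessarily invertible, with

$$\langle\Delta F,\Delta S\rangle\ge\|\Delta F\|^2\quad\forall\,u,v.\tag{3.1}$$

The following algorithm uses the procedure for $S$ to approximate a zero of $F$.

**Algorithm 3.1.**

Initial step: Take an evaluated point $u^0$ and an integer $J\ge1$. Put $F_0=F$.

Iterative step: For $j=0,\dots,J-1$, put $\lambda_j=2^{j-J-1}$, $k_j=512/\lambda_j$ and

$$F_{j+1}=(1-\lambda_j)F_j+\lambda_j\big(S-S(u^j)\big).$$

Starting from $v^0=u^j$ and $z^0=S(u^j)$, compute $v^1,\dots,v^{k_j-1}$ by

$$z^{k+1}=z^k-\tfrac12F_{j+1}(v^k),\qquad v^{k+1}=H(v^k,z^{k+1}).$$

Let $\bar z$ be the mean of $S(v^0),\dots,S(v^{k_j-1})$, and put $u^{j+1}=H(u^j,\bar z)$. After the last step, return $u^J$.

**Remark 3.1.** The inner loop is a warm-started relative of the hybrid extragradient–proximal method of Solodov and Svaiter [18]. The outer loop is the recursive regularization of Allen-Zhu [2], which Chen and Luo [5] adapted to minimax problems.

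**Lemma 3.2.** (a) *Algorithm 3.1 uses at most $2^{J+14}N$ evaluations. If $F(u^*)=0$, then*

$$\|F(u^J)\|\le2^{2-J}\|S(u^0)-S(u^*)\|.$$

(b) *If also $\langle\Delta F,\Delta S\rangle\ge\lambda\|\Delta S\|^2$ for some $\lambda\in(0,1]$, then $F$ is a bijection and has a halving procedure of cost $2^{18}N/\lambda$.*

*Proof.* Under the hypothesis of (b), we have $\|\Delta S-\Delta F\|^2\le(1-\lambda)\|\Delta S\|^2$. So $z\mapsto z-F(S^{-1}z)+y$ is a contraction for every $y$, and $F$ is a bijection.

Property (3.1) is preserved by adding constants and by taking convex combinations with $S$. Hence every $F_{j+1}$ satisfies (3.1) and the hypothesis of (b) with $\lambda=\lambda_j$. In particular, it has a unique zero. Let $z_{j+1}^*$ be the image of this zero under $S$. Put $z_0^*=S(u^*)$ and $d_j=\|S(u^j)-z_j^*\|$.

At the zero of $F_{j+1}$, the value of $F_j$ is a positive multiple of $S(u^j)-z_{j+1}^*$. So (3.1) for $F_j$ gives $\langle S(u^j)-z_{j+1}^*,z_{j+1}^*-z_j^*\rangle\ge0$, whence

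$$\|S(u^j)-z_{j+1}^*\|\le d_j.\tag{3.2}$$

Now fix $j$. For $0\le k<k_j$ write

$$z^*=z_{j+1}^*,\qquad f^k=F_{j+1}(v^k),\qquad e^k=S(v^k)-z^k,\qquad p_k=\langle f^k,S(v^k)-z^*\rangle.$$

Then $p_k\ge\|f^k\|^2$ and $p_k\ge\lambda_j\|S(v^k)-z^*\|^2$. Moreover, $e^0=0$ and $\|e^{k+1}\|\le\frac1{32}(\|e^k\|+\frac12\|f^k\|)$. Minkowski's inequality gives

$$\Big(\sum\|e^k\|^2\Big)^{1/2}\le\frac1{62}\Big(\sum\|f^k\|^2\Big)^{1/2}.$$

Define $z^{k_j}$ by the same recursion as the other $z^k$, and sum the identities

$$\|z^{k+1}-z^*\|^2=\|z^k-z^*\|^2-p_k+\langle f^k,e^k\rangle+\tfrac14\|f^k\|^2.$$

With (3.2) and the Cauchy–Schwarz inequality, we get

$$\sum p_k\le d_j^2+\tfrac12\sum\|f^k\|^2\le d_j^2+\tfrac12\sum p_k.$$

Thus $\sum p_k\le2d_j^2$. By convexity, $\|\bar z-z^*\|^2\le2d_j^2/(\lambda_jk_j)=(d_j/16)^2$. Consequently,

$$d_{j+1}\le\frac{d_j}{16}+\frac1{32}\cdot\frac{17}{16}\,d_j\le\frac{d_j}8.$$

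Together with (3.2), this yields $\|S(u^{j+1})-S(u^j)\|\le\frac98d_j$. Therefore $\|S(u^J)-S(u^j)\|\le\frac97\,8^{-j}d_0$.

By construction,

$$F_J=\theta F+\sum_{j<J}\theta_j\big(S-S(u^j)\big),\qquad0\le\theta_j\le\lambda_j,\qquad\theta=\prod_{j<J}(1-\lambda_j)\ge\tfrac12.$$

Also $\|F_J(u^J)\|\le d_J$ by (3.1). Hence

$$\tfrac12\|F(u^J)\|\le8^{-J}d_0+\tfrac97\sum_{j<J}2^{j-J-1}8^{-j}d_0\le2^{1-J}d_0.$$

The number of calls to $H$ is $\sum k_j\le2^{J+11}$, and each costs $5N$. This proves (a).

For (b), apply (a) to $F-y$ with $8/\lambda\le2^J<16/\lambda$, and use $\|\Delta S\|\le\|\Delta F\|/\lambda$. □

Next we check that Lemma 3.2(b) applies to each move of Lemma 2.3. Put $g_x=g-xI$ for real $x$, and $g_\infty=I$. Let $M=(\alpha\zeta+\beta)/(\alpha'\zeta+\beta')$ be admissible, with $M(x)=1$ and $M(x')=\chi\ge1$. Define

$$A_0=-(\alpha g+\beta I),\qquad A_1=\alpha'g+\beta'I.$$

By (2.2), $\langle\Delta A_0,\Delta A_1\rangle\ge0$. For real $s$, the mapping $A_0+sA_1$ is a nonzero multiple of $g_{M^{-1}(s)}$. So

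$$S=A_0+A_1,\qquad F=\chi^{-1}A_0+A_1\tag{3.3}$$

are nonzero multiples of $g_x$ and $g_{x'}$, respectively. Furthermore,

$$\begin{aligned}\langle\Delta F,\Delta S\rangle-\|\Delta F\|^2&=(1-\chi^{-1})\langle\chi^{-1}\Delta A_0+\Delta A_1,\Delta A_0\rangle\ge0,\\ \langle\Delta F,\Delta S\rangle-\chi^{-1}\|\Delta S\|^2&=(1-\chi^{-1})\langle\Delta A_1,\Delta A_0+\Delta A_1\rangle\ge0.\end{aligned}\tag{3.4}$$

We can now assemble the scheme.

**Algorithm 3.2.**

Initial step: Choose the points and maps of Lemma 2.3, which depend only on the list (1.2). Take the halving procedure of cost $1$ for $g_{x_0}=I$.

Iterative step: For $k=1,\dots,p$, apply Algorithm 3.1, as in Lemma 3.2(b), to the pair (3.3) given by $M^{(k)}$. This defines a halving procedure for $g_{x_k}$ in terms of the one for $g_{x_{k-1}}$.

Final step: In the same way, pass from $g_{x_p}=g$ to $(g+T)/2$. Then run Algorithm 3.1 from $u^0$ with $S=g+T$ and $F=R$.

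If $\Sigma$ is a single point $\zeta$, then $\zeta$ is real, $\Phi=1$ and $\Delta g=\zeta\Delta u$. In this case $g$ itself has a halving procedure of cost $1$, and we go directly to the final step with $p=0$.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let Assumptions (ii) and (iii) hold, let $\Phi<\infty$, and let $0<\varepsilon\le1/2$.*

(a) *Under Assumption (i), Algorithm 3.2 finds, with at most $C^m\Phi/\varepsilon$ evaluations, a point $u$ such that for every solution $u^*$,*

$$\|R(u)\|\le\varepsilon\|g(u^0)-g(u^*)\|.\tag{3.5}$$

(b) *Under (2.1), problem (1.1) has exactly one solution. Restarting the last run of Algorithm 3.2 from its own output gives a sequence that converges linearly to this solution. After at most $C^m\kappa\Phi\log(1/\varepsilon)$ evaluations, the current point satisfies*

$$\|R(u)\|\le\varepsilon\|R(u^0)\|.\tag{3.6}$$

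*Proof.* By (3.4), Lemma 3.2(b) and induction on $k$, the mapping $g$ is a bijection with a halving procedure of cost $\prod_k(2^{18}\chi_k)\le2^{19p}\Phi$.

For $F=(g+T)/2$, Assumption (ii) gives

$$\langle\Delta F,\Delta g\rangle-\|\Delta F\|^2=\tfrac14\big(\|\Delta g\|^2-\|\Delta T\|^2\big)\ge0,\qquad\langle\Delta F,\Delta g\rangle\ge\tfrac12\|\Delta g\|^2.$$

So $S=g+T$ is a bijection with a halving procedure of cost $N=2^{19(p+1)}\Phi$, where $p\le65m$. Assumption (ii) also gives $\|\Delta g\|\le\|\Delta S\|\le2\|\Delta g\|$.

By Lemma 2.1, $R$ satisfies (3.1) relative to $S$. Lemma 3.2(a) with $8/\varepsilon\le2^J<16/\varepsilon$ proves (a).

Under (2.1), Lemma 2.1 also gives $\langle\Delta R,\Delta S\rangle\ge\|\Delta S\|^2/(4\kappa)$. By Lemma 3.2(b), $R$ is a bijection and has a halving procedure of cost $2^{20}\kappa N$. Applying it $\lceil\log_2(1/\varepsilon)\rceil$ times with $y=0$ gives (3.6). The points converge linearly, since $\|g(u)-g(u^*)\|\le4\kappa\|R(u)\|$ and $g$ is nonsingular. □

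## 4. LOWER BOUNDS

In this section the list (1.2) is as in Assumption (iii), and $e^{40m}\le\Phi\le\infty$. If $\Phi=\infty$, then $\Sigma$ has real points of both signs, so it contains a circle surrounding $0$. If $\Phi<\infty$, Lemma 2.2(b) provides a flat piece of positive length, because $2\pi(4m+1)\le32m$. In both cases $\Sigma$ is infinite.

Let $\Omega$ be the component containing $0$ of the complement of $\Sigma$ in the Riemann sphere. We give it the hyperbolic metric of curvature $-1$.

**Lemma 4.1.** *Every free half-axis has hyperbolic length at least $\log\Phi-32m$ in $\Omega$.*

*Proof.* Consider a flat piece with $s_0<s_1$. In the coordinate $s=M(\zeta)$, the domain $\Omega$ lies in the complement $\Omega'$ of the two segments $\pm i[s_0,s_1]$. By the Schwarz–Pick lemma, lengths in $\Omega$ are at least the lengths in $\Omega'$.

The Schwarz–Christoffel integral

$$W(s)=\int_0^s\frac{dt}{\sqrt{(t^2+s_0^2)(t^2+s_1^2)}}$$

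maps the right half-plane onto a rectangle. The two segments go to the horizontal sides $\operatorname{Im}W=\pm h$, where

$$h=\int_0^{s_0}\frac{dy}{\sqrt{(s_0^2-y^2)(s_1^2-y^2)}}\le\frac{\pi}{2\sqrt{s_1^2-s_0^2}}.$$

By reflection in the vertical sides, $W^{-1}$ extends to a universal covering of $\Omega'$ by the strip $|\operatorname{Im}W|<h$. So the hyperbolic density of $\Omega'$ at $s\in[s_0,s_1]$ is

$$\frac{\pi}{2h}W'(s)\ge\frac{\sqrt{s_1^2-s_0^2}}{\sqrt{(s^2+s_0^2)(s^2+s_1^2)}}\ge\frac1s\left(1-\frac{s_0^2}{s_1^2}-\frac{s_0^2}{2s^2}-\frac{s^2}{2s_1^2}\right).$$

Its integral over $[s_0,s_1]$ is at least $\log(s_1/s_0)-1$. Thus every piece $Y$, flat or short, has hyperbolic length at least $\int_Y\omega-2\pi$. Sum over the at most $4m+1$ pieces. □

For $\kappa\ge1$, let $D_\kappa$ be the closed disc with diameter $[1/\kappa,1]$. Put

$$Z=\{(\zeta,\alpha\zeta)\mid\zeta\in\Sigma,\ \alpha\in D_\kappa\},\qquad E_N=\inf_{\deg P\le N}\ \max_{(\zeta,\tau)\in Z}|1-\tau P(\zeta,\tau)|,$$

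where $P$ runs over complex polynomials in two variables. The next lemma is an inequality of Bernstein–Walsh type.

**Lemma 4.2.** *If $\Phi=\infty$, then $E_N\ge1$. Otherwise,*

$$E_N\ge\exp\left(-\frac{21e^{32m}(N+1)}{\kappa\Phi}\right).$$

*Proof.* Let $\varphi$ be the universal covering of $\Omega$ by the unit disc with $\varphi(0)=0$ and $\varphi'(0)>0$. By uniqueness it commutes with conjugation. Hence real paths starting at $0$ lift to the real diameter. We first locate the poles of $\varphi$, all of which are simple.

If no half-axis is free, then $\Omega$ is bounded and there are no poles.

If exactly one half-axis is free, then $\Sigma$ has a real point, so it is connected by the arc property. Then $\Omega$ is simply connected and $\varphi$ has one pole. This pole is real, and its hyperbolic distance from $0$ is the length of the free half-axis.

If both half-axes are free, let their lengths be $\ell_-$ and $\ell_+$. Then $\Sigma$ has two components, separated by $\mathbb R\cup\{\infty\}$. So $\Omega$ is doubly connected, and this curve generates its fundamental group. The poles are therefore real and lie at the distances $\ell_\pm+k(\ell_-+\ell_+)$, $k=0,1,\dots$, from $0$.

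Denote the poles by $\xi_k$ and their distances from $0$ by $t_k$, so that $|\xi_k|=\tanh(t_k/2)$. By Lemma 4.1,

$$t_k\ge8,\qquad\sum_ke^{-t_k}\le2.1\,e^{32m}/\Phi.$$

Let $B$ be the Blaschke product with zeros $\xi_k$, with $B=1$ if there are no poles. The function $|B\varphi|$ is invariant under the covering group. It thus defines a continuous function on $\Omega$, finite at $\infty$ and at most $|\zeta|$ elsewhere. Hence $B\varphi$ is bounded. In particular, $\varphi$ has radial limits almost everywhere. Since $\varphi$ is a covering, these limits lie in $\partial\Omega\subset\Sigma$.

Put

$$\sigma=\frac{\kappa-1}{\kappa+1},\qquad\psi(\xi)=\frac{\kappa+1}{2\kappa}\left(1-\frac{i\sigma}{\xi}\right)\varphi(\xi).$$

Since $\varphi(0)=0$, the function $B\psi$ is bounded and holomorphic. Moreover, $\psi(i\sigma)=0$, and $(\varphi,\psi)\in Z$ almost everywhere on the unit circle.

For $\deg P\le N$, the function $B^{N+1}(1-\psi P(\varphi,\psi))$ is bounded and holomorphic. Its value at $i\sigma$ is $B(i\sigma)^{N+1}$. The maximum principle gives $E_N\ge|B(i\sigma)|^{N+1}$. Finally, $1-\sigma^2\le4/\kappa$, so

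$$\begin{aligned}-\log|B(i\sigma)|&=\frac12\sum_k\log\left(1+\frac{(1-\xi_k^2)(1-\sigma^2)}{\xi_k^2+\sigma^2}\right)\\&\le\frac2\kappa\sum_k\frac1{\sinh^2(t_k/2)}\le\frac{10}\kappa\sum_ke^{-t_k}\le\frac{21e^{32m}}{\kappa\Phi}.\end{aligned}$$

This proves both assertions. □

By a *method* we mean any rule, possibly randomized, that chooses $N$ evaluation points one after another and then returns a point. It may use $n$, $K$, $u^0$, $\kappa$, the list (1.2) and all earlier answers. Its points are not restricted to any linear span.

**Theorem 4.3.** *Let the list (1.2) be as in Assumption (iii), with $e^{40m}\le\Phi\le\infty$. Let $\kappa\ge1$ and $0<\varepsilon\le1/2$.*

(a) *Suppose that a method with $N$ evaluations achieves (3.6) with probability at least $1/2$, in every dimension and for every problem satisfying (i)–(iii) and (2.1). Then $\Phi<\infty$ and*

$$N\ge e^{-40m}\kappa\Phi\log(1/\varepsilon).$$

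(b) *Suppose that it achieves (3.5) with probability at least $1/2$, in every dimension and for every problem satisfying (i)–(iii). Then $\Phi<\infty$ and $N\ge e^{-42m}\Phi/\varepsilon$.*

*Both conclusions already follow from success on affine problems with $K=\mathbb R^n$ and $n=O(N^5)$.*

*Proof.* We use a random version of Nemirovsky's resisting rotation [11]; compare the block Krylov reduction in [6].

The number $E_N>0$ is the distance in $C(Z)$ from $1$ to the finite-dimensional space $\{\tau P\mid\deg P\le N\}$. By the Hahn–Banach and Carathéodory theorems, there are $s=O(N^2)$ points $(\zeta_j,\tau_j)\in Z$, weights $\eta_j\ge0$ with sum $1$, and unimodular numbers $\delta_j$ such that

$$\sum_j\eta_j\delta_j\big(1-\tau_jP(\zeta_j,\tau_j)\big)=E_N\qquad\text{whenever }\deg P\le N.$$

By the Cauchy–Schwarz inequality,

$$\sum_j\eta_j|1-\tau_jP(\zeta_j,\tau_j)|^2\ge E_N^2.\tag{4.1}$$

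Put $r=20s(N+1)$, and regard $V=(\mathbb C^r)^s$ as a real Euclidean space of dimension $n=2rs$. Let $G_0$ and $T_0$ multiply the $j$-th block by $\zeta_j$ and $\tau_j$, respectively. Fix a unit vector $\mathbf e\in\mathbb C^r$ and put $y_0=(\sqrt{\eta_j}\,\mathbf e)_j$. For a uniformly random linear isometry $U:\mathbb R^n\to V$, define

$$g(u)=U^{-1}G_0Uu,\qquad T(u)=U^{-1}(T_0Uu-y_0),\qquad K=\mathbb R^n,\qquad u^0=0.$$

Assumptions (i)–(iii) and (2.1) hold, as one checks block by block. Also $R=T$ and $\|R(u^0)\|=1$.

Let $u^1,\dots,u^N$ be the points evaluated by the method and $u^{N+1}$ its output. Take independent standard Gaussian vectors $y_1,\dots,y_{N+1}\in V$. Let $V_k$ be the complex span of the vectors $P(G_0,T_0)y_j$ with $\deg P\le k$ and $0\le j\le k$.

We generate $U$ gradually, beginning with $U^{-1}$ on $V_0$. Suppose that $U^{-1}$ has been drawn on $V_{k-1}$ and determines the first $k-1$ answers. Conditionally on the past, the rest of $U$ is a uniformly random isometry between the orthogonal complements. So the component of $u^k$ orthogonal to $U^{-1}V_{k-1}$, if nonzero, is sent in a uniformly random direction of $V_{k-1}^\perp$. We take this direction to be that of the projection of $y_k$ onto $V_{k-1}^\perp$. Then

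$$Uu^k\in V_{k-1}+\mathbb Ry_k.$$

Next draw $U^{-1}$ on the rest of $V_k$ from its conditional distribution. This determines $g(u^k)$ and $T(u^k)$, and the induction continues.

In the end $Uu^{N+1}\in V_N+\mathbb Ry_{N+1}$. Let $W_j\subset\mathbb C^r$ be the complex span of the $j$-th blocks of $y_1,\dots,y_{N+1}$. For some $P$ with $\deg P\le N$, the $j$-th block of $y_0-T_0Uu^{N+1}$ lies in

$$\sqrt{\eta_j}\,\big(1-\tau_jP(\zeta_j,\tau_j)\big)\mathbf e+W_j.$$

The squared length of the projection of $\mathbf e$ onto $W_j$ has mean $(N+1)/r$. By Markov's inequality and a union bound, with probability at least $9/10$ we have $\operatorname{dist}(\mathbf e,W_j)^2\ge1/2$ for all $j$. On this event, (4.1) gives $\|R(u^{N+1})\|\ge E_N/\sqrt2$.

Under the hypothesis of (a), this event meets the event of success. Hence $E_N\le\sqrt2\,\varepsilon\le\sqrt\varepsilon$. By Lemma 4.2, $\Phi<\infty$ and

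$$N+1\ge\frac{\kappa\Phi\log(1/\varepsilon)}{42e^{32m}}.$$

The right side exceeds $2$, so $N$ is at least half of it. This proves (a).

For (b), take $\kappa=1/(2\varepsilon)$. In the problems above, (2.1) gives $\|g(u^0)-g(u^*)\|\le\kappa\|R(u^0)\|$. So (3.5) implies (3.6) with accuracy $1/2$, and the bound just proved applies. □

**Remark 4.4.** The proofs in Section 3 hold in any real Hilbert space. In $\ell_2$, the condition $\Phi<\infty$ is also necessary for all problems satisfying (ii), (iii) and (2.1) to be solvable. Indeed, if $\Phi=\infty$, then $\Sigma$ contains a circle $|\zeta-c|=\varrho$ with real $c$ and $|c|<\varrho$. If $Q$ is the unilateral shift, then $g=cI+\varrho Q$ satisfies (1.2). Its range is orthogonal to $y=((-c/\varrho)^k)_{k\ge0}$. So the problem with $T=g-y$ and $K=\ell_2$ has no solution.

## 5. EXAMPLES

The proof of Lemma 2.2 gives a quick way to estimate $\Phi$. Once repeated inequalities are deleted, the sets $Y_l$ are disjoint, because a point $x\in Y_l$ determines the region $\{q_l<0\}$. Moreover, $\int_{Y_l}\omega$ is the integral of $|d\zeta|/\operatorname{Im}\zeta$ over the corresponding boundary arc of $\Sigma$. The sum of these integrals differs from $\int_X\omega$ by at most $32m$. Below, $\asymp$ means equality up to absolute constant factors.

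**Example 5.1.** Let $\mu\|\Delta u\|\le\|\Delta g\|\le L\|\Delta u\|$, with $0<\mu\le L$, and let

$$\langle\Delta g,\Delta u\rangle\ge-\nu\|\Delta u\|^2,\tag{5.1}$$

$$\langle\Delta g,\Delta u\rangle\ge-\gamma\|\Delta g\|^2.\tag{5.2}$$

Assume that $\gamma,\nu>0$ and $\gamma\mu^2\le\nu\le\gamma L^2$. The positive half-axis is never free. The negative one is free exactly when $\gamma\nu<1$; otherwise $-\sqrt{\nu/\gamma}\in\Sigma$.

Let $\gamma\nu<1$. The first arc runs along $|\zeta|=L$ from $iL$ to the line $\operatorname{Re}\zeta=-\nu$. The second runs down this line to the height $\sqrt{\nu/\gamma-\nu^2}$. Together they contribute

$$\operatorname{artanh}\frac\nu L+\log\frac{\sqrt{L^2-\nu^2}}{\sqrt{\nu/\gamma-\nu^2}}=\log\frac{L+\nu}{\sqrt{\nu/\gamma-\nu^2}}.$$

The substitution $\zeta\mapsto1/\bar\zeta$ shows that the other two arcs contribute the same expression with $(L,\nu,\gamma)$ replaced by $(1/\mu,\gamma,\nu)$. Therefore

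$$\Phi\asymp\frac{(L+\nu)(\mu^{-1}+\gamma)}{1-\gamma\nu}\asymp\frac L{\mu(1-\gamma\nu)}.$$

The choice $\nu=\gamma\mu^2$ makes (5.2) redundant, and the choice $\nu=\gamma L^2$ makes (5.1) redundant. For monotone $g$, the only arc of positive length is the segment $i[\mu,L]$. This gives Table 5.1.

| Further hypotheses on $g$ | $\Phi<\infty$ if and only if | Order of $\Phi$ |
|---|---|---|
| none | never | $\infty$ |
| monotone | always | $L/\mu$ |
| (5.1) | $\nu<\mu$ | $L/(\mu-\nu)$ |
| (5.2) | $\gamma L<1$ | $L/(\mu(1-\gamma L))$ |
| (5.1) and (5.2), with $\gamma\mu^2\le\nu\le\gamma L^2$ | $\gamma\nu<1$ | $L/(\mu(1-\gamma\nu))$ |

Table 5.1: The number $\Phi$ when $\mu\|\Delta u\|\le\|\Delta g\|\le L\|\Delta u\|$

The same tools apply to cohypomonotone equations without any nonsingularity assumption.

**Corollary 5.2.** *Let $0<\gamma L<1$. Consider the $L$-Lipschitz mappings $g$, in all dimensions, that satisfy (5.2) and have a zero $u^*$. For $\varepsilon$ below an absolute constant, the optimal number of evaluations of $g$ needed to find $u$ with $\|g(u)\|\le\varepsilon L\|u^0-u^*\|$ has order*

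$$\frac1{(1-\gamma L)\,\varepsilon},$$

*both for deterministic methods and for randomized methods with success probability $1/2$.*

*Proof.* Scale so that $L=1$. The mapping $S=g+\frac12I$ satisfies a list of two inequalities whose set is $\Sigma_0+\frac12$, where

$$\Sigma_0=\{\zeta\mid|\zeta|\le1,\ \operatorname{Re}\zeta\ge-\gamma|\zeta|^2\}.$$

The set $\Sigma_0$ has no negative real point. Its two arcs corresponding to $x\le-1/2$ contribute

$$\operatorname{artanh}\gamma+\log\frac{2-\gamma}{\sqrt{1-\gamma^2}}=\log\frac{2-\gamma}{1-\gamma}.$$

By the first step in the proof of Theorem 3.3, $S$ is a bijection with a halving procedure of cost $O(1/(1-\gamma))$. By (5.2), $F=g/2$ satisfies (3.1). Since $\|\Delta S\|\le\frac32\|\Delta u\|$, Lemma 3.2(a) gives the upper bound.

For the lower bound, add the hypothesis $\|\Delta g\|\ge2\varepsilon\|\Delta u\|$. The required accuracy then implies $\|g(u)\|\le\frac12\|g(u^0)\|$. By Table 5.1, $\Phi\asymp1/((1-\gamma)\varepsilon)$, so Theorem 4.3(a) applies for small $\varepsilon$, with $\kappa=1$ and accuracy $1/2$. In its hard problems the two mappings differ by a constant. Hence the equations $T(u)=0$ constructed there belong to the present class, and the lower bound follows. □
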